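# Finite mixture models do not reliably learn the components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite mixture model (FMM) with a prior on the number of components is known to overcount under misspecification. One might hope that the surplus components are small or redundant, so that the real subpopulations can still be read off the posterior. We prove that this hope fails for Gaussian FMMs with unknown means and covariances under standard priors. Suppose that approximating the generating density on $\mathbb R^d$ to accuracy $\eta$ takes more than order $\log^{d+1}(1/\eta)$ Gaussians. Then the posterior *shatters*: the largest weight and the largest cluster's share of the data tend to zero, and the mixing measure becomes locally bounded by a multiple of the prior base measure. An arbitrarily small, smooth and remote contamination suffices, and exactly Gaussian subpopulations are lost along with the rest. The proof rests on a finite-sample inequality that holds for every data set. Its threshold is sharp: the number of gross outliers needed to destroy the components of $N$ well-specified observations is of exact order $\log^{d+1}N$.

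## 1 Introduction

Mixture models are fit in order to find subpopulations. An analyst wants to know how many groups there are, but also how large each group is, where it sits, and which observations belong to it.

A standard Bayesian analysis puts a prior on the number of components and a symmetric Dirichlet prior on their weights (Richardson and Green, 1997; Miller and Harrison, 2018). When the component family is correct, this finite mixture model (FMM) recovers the number of components (Nobile, 1994). Cai, Campbell and Broderick (2021) showed that the count diverges under arbitrarily slight misspecification.

How much of the analysis survives a diverging count? Consider the most favorable case. Almost all of the data come from a few well-separated, exactly Gaussian groups, and a tiny fraction comes from some other distribution far away. One would expect the posterior to keep one large component for each group and to spend many small ones on the contamination. Deleting small components and merging near-duplicates would then repair the analysis.

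In the present paper we show that this expectation is wrong. Once the number of components greatly exceeds $\log^{d+1}N$, for whatever reason, the posterior breaks up the large components too. We call this behavior *shattering*. Under a wide class of arbitrarily small misspecifications, every weight tends to zero, and so does the average posterior probability that two observations share a cluster. The fragments also spread out in parameter space, so they do not collect around the true means and covariances.

We state our results in Section 2, give the assumptions in Section 3, and prove the main theorem in Section 4. Section 5 treats Poisson priors. Sections 6 and 7 discuss related work and limitations. The appendices contain contraction estimates, the proof of sharpness, and examples.

**What existing theory leaves open.** Divergence of the count says nothing about the weights, since a diverging number of components can carry vanishing total mass. It is also classical that a Gaussian is a mixture of narrower Gaussians (Teicher, 1960). But this fact only shows that intact and shattered mixing measures can have the same density. It does not say which kind the posterior selects, and density contraction cannot distinguish them. We compare their posterior masses directly, and we show that both outcomes occur.

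## 2 Main result

Let $\psi_\theta$ be the Gaussian density on $\mathbb R^d$ with parameter $\theta=(\nu,\Sigma)\in\Theta$. The covariances may be either full or diagonal. For a fixed $\gamma>0$, the model is
$$
K\sim\pi,\qquad p\sim\mathrm{Dirichlet}_K(\gamma,\dots,\gamma),\qquad \theta_j\overset{\text{i.i.d.}}\sim H,\qquad Z_n\overset{\text{i.i.d.}}\sim p,\qquad X_n\sim\psi_{\theta_{Z_n}}.
$$
The mixing measure is $G=\sum_{j\le K}p_j\delta_{\theta_j}$, and the size of cluster $j$ is $N_j=\#\{n\le N:Z_n=j\}$.

**Theorem 2.1 (Main result).** *Let $X_{1:N}$ be i.i.d. from a density $f_0$. Assume that:*

- *Assumption 3.1: $\pi$ and $H$ satisfy standard lower bounds;*
- *Assumption 3.2: $f_0$ is bounded, has a moment of positive order, and is Hölder continuous in $L^1$;*
- *Assumption 3.3: approximating $f_0$ to accuracy $\eta$ takes more than order $\log^{d+1}(1/\eta)$ Gaussians.*

*Then, $f_0$-almost surely, the following hold for every $\delta>0$.*

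*(a) $\Pi(\max_jp_j>\delta\mid X_{1:N})\to0$.*

*(b) $\Pi(\max_jN_j>\delta N\mid X_{1:N})\to0$.*

*(c) For each compact $\Theta_0\subset\Theta$ there is a constant $A$, depending only on $\Theta_0$ and the prior, such that for all Borel $B\subseteq\Theta_0$,*
$$
\Pi\big(G(B)>A\,H(B)+\delta\mid X_{1:N}\big)\to0 .
$$

By (b), the average entry of the posterior similarity matrix vanishes:
$$
N^{-2}\sum_{n,n'}\Pi(Z_n=Z_{n'}\mid X_{1:N})\le \mathbb E\big[\max_jN_j/N\mid X_{1:N}\big]\to0 .
$$
The assumptions on $f_0$ hold arbitrarily close to every well-specified model.

**Proposition 2.2.** *Let $f_*$ be a finite Gaussian mixture and let $\epsilon\in(0,1]$. Assumptions 3.2 and 3.3 hold in each of the following cases.*

*(a) (Uniform noise or truncation.) Here $d\ge2$, $\mathcal D$ is a solid ellipsoid, and $f_0$ is either $(1-\epsilon)f_*+\epsilon\,\mathrm{Unif}(\mathcal D)$ or $f_*$ conditioned on $\mathcal D$.*

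*(b) (Rare subpopulations.) Here $f_0=(1-\epsilon)f_*+\epsilon q$, where $q\propto\sum_{j\ge1}j^{-a}\mathcal N(jse_1,I)$ with $a>1$ and $s>0$.*

*(c) (Smooth local contamination.) Here $f_0=(1-\epsilon)f_*+\epsilon q$, where $q$ is an explicit $C^\infty$ density that can be supported in any prescribed ball.*

*Moreover, take $q$ as in (c) and any density $f$ satisfying Assumption 3.2. Then $(1-\epsilon)f+\epsilon q$ satisfies both assumptions for all $\epsilon\in(0,1]$ outside a set of Hausdorff dimension zero.*

The constant $A$ in Theorem 2.1 does not depend on $\epsilon$. So there is one fixed neighborhood of the true component parameters that eventually receives less than 1% of the mixing mass, however small the contamination.

Theorem 2.1 follows from an inequality that assumes nothing about how the data arose.

**Theorem 2.3.** *Under Assumption 3.1, for each compact $\Theta_0\subset\Theta$ there is a constant $A$ such that, for every $N\ge3$, every data set $x_{1:N}$, every Borel $B\subseteq\Theta_0$ and every $t\ge\log^{d+1}N$,*
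$$
\Pi\Big(G(B)>A\Big(H(B)+\frac tK\Big)\ \Big|\ x_{1:N}\Big)\le e^{-t}.
$$

Intuitively, the Dirichlet prior penalizes a component of weight $w$ by roughly $e^{-\gamma Kw}$. Components needed anywhere therefore penalize heavy components everywhere. Dissolving a Gaussian into narrower ones costs a factor $e^{-O(\log^{d+1}N)}$, and this is worth paying once $K$ is large.

The order $\log^{d+1}N$ cannot be lowered. Call points appended to a sample *isolated outliers* if the posterior probability that each forms its own cluster tends to one in probability. In the setting below, points that are far enough from the sample and from each other are isolated (Appendix B).

**Theorem 2.4.** *Take diagonal covariances, a geometric prior $\pi$, and independent conjugate normal–inverse-gamma priors on the pairs $(\nu_i,\Sigma_{ii})$. Let $X_{1:N}$ be i.i.d. from a finite mixture $f_*$ in the model, with mixing measure $G_*$. Append $M_N\le N$ isolated outliers. The following limits hold in probability.*

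*(a) There is $c_0>0$ such that, if $M_N\le c_0\log^{d+1}N$, the posterior probability of every weak neighborhood of $G_*$ tends to one.*

*(b) For each $\delta>0$ there are a neighborhood $B$ of the atoms of $G_*$ and a constant $C_0$ such that, if $M_N\ge C_0\log^{d+1}N$, the posterior probability that $G(B)\le\delta$ tends to one.*

**Extension: Poisson priors.** A Poisson prior on $K$ does not prevent shattering. Section 5 proves versions of Theorems 2.1 and 2.3 for it.

**Extension: Tempering and bagging.** The proof of Theorem 2.3 is unchanged if the likelihood is raised to a power in $(0,1]$. Since the bound holds for all data sets, it also holds for an average of posteriors over bootstrap resamples.

## 3 Precise setup and assumptions in Theorem 2.1

### 3.1 Notation and setup

Let $\Theta=\mathbb R^d\times\mathbb S$, where $\mathbb S$ consists of either all positive definite matrices or all positive diagonal matrices. For a probability measure $Q$ on $\Theta$, put $f_Q=\int\psi_\theta\,dQ(\theta)$. Let $\phi_\sigma=\psi_{(0,\sigma^2I)}$. Inequalities between densities hold at every point of $\mathbb R^d$. We write $\mathrm{Kol}(\cdot,\cdot)$ for the supremum distance between distribution functions.

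Throughout, $N\ge3$ and $L=\log N$. The positive constants $c,C$ may change from line to line, but never depend on $N$ or on the data.

Put $\Lambda(G)=\prod_{n\le N}f_G(x_n)$ and $D=\int\Lambda\,d\Pi$, so that $\Pi(dG\mid x)=\Lambda(G)\Pi(dG)/D$. We consider only data sets for which the posterior exists, meaning $D<\infty$. This holds for Lebesgue-almost every data set, and for every data set under conjugate priors.

Let $\Pi_k$ be the prior given $K=k$. We can write $p_i=Y_i/\sum_lY_l$ with i.i.d. $\mathrm{Gamma}(\gamma,1)$ variables $Y_i$, and $p$ is independent of $\sum_lY_l$. Separating the first $n$ atoms of $G\sim\Pi_{n+\ell}$ from the rest therefore gives
$$
G=wG'+(1-w)R,\qquad G'\sim\Pi_n,\quad R\sim\Pi_\ell,\quad w\sim\beta_{n,\ell}:=\mathrm{Beta}(\gamma n,\gamma\ell),\tag{1}
$$
with $G'$, $R$ and $w$ independent. When $\ell=0$, we set $\beta_{n,0}=\delta_1$ and omit $R$.

### 3.2 Model assumptions

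**Assumption 3.1.** (i) For all $k\ge1$, $c\le\pi(k+1)/\pi(k)\le C$. (ii) The base measure $H$ has a Lebesgue density $h\ge e^{-C\kappa}$, where for some $a_0\ge1$,
$$
\kappa(\nu,\Sigma)=\log(1+\|\Sigma\|)+(1+\|\Sigma^{-1}\|)^{a_0}(1+|\nu|^2).
$$

Part (i) covers geometric, negative binomial and power-law priors. Part (ii) covers normal–inverse-Wishart and normal–inverse-gamma priors, in both conjugate and independent forms. In particular, it covers the prior in the gene expression experiments of Cai et al. (2021).

**Assumption 3.2.** The density $f_0$ is bounded. For some $b\in(0,1]$, we have $\int|x|^bf_0(x)\,dx<\infty$ and $\|f_0(\cdot+y)-f_0\|_1\le C|y|^b$ for all $y$.

This assumption allows jumps and heavy tails. It plays the role of a Kullback–Leibler support condition.

For a density $f$, let $k_f(\eta)$ be the least number of components of a Gaussian mixture within $L^1$ distance $\eta$ of $f$.

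**Assumption 3.3.** As $\eta\to0$, $k_{f_0}(\eta)/\log^{d+1}(1/\eta)\to\infty$.

Misspecification alone amounts to $k_{f_0}(\eta)\to\infty$. Assumption 3.3 asks for a polylogarithmic rate in that limit.

## 4 Proof of Theorem 2.1

We first show that any mixture over a compact set can be replaced by one with many components, at little cost in likelihood and a controlled cost in prior mass. This yields Theorem 2.3. We then show that misspecification pushes $K$ past the threshold.

### 4.1 Splitting a mixture

**Lemma 4.1.** *Let $g=\sum_{i\le m}a_i\psi_{\vartheta_i}$ with $a_i\ge0$ and $\sum_ia_i\le1$. For $\eta\in(0,1/2]$,*
$$
\Pi_m\big(f_G\ge(1-\eta)g\big)\ge\exp\Big\{-C\sum_{i\le m}\big(\log(m/\eta)+\kappa(\vartheta_i)\big)\Big\}.
$$

*Proof.* Let $\vartheta=(z,S)$ and $\eta'=\eta/(2d+2)$. Suppose that
$$
(1+\eta')S\preceq\Sigma\preceq(1+2\eta')S,\qquad |S^{-1/2}(\nu-z)|\le\eta'.
$$
The inequality $|u+v|^2\le(1+\eta')|u|^2+(1+1/\eta')|v|^2$ gives
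$$
\psi_{(\nu,\Sigma)}\ge e^{-d\eta'-\eta'/2}\psi_\vartheta\ge(1-\eta/2)\psi_\vartheta .
$$
These parameters include a ball about $(z,(1+\tfrac32\eta')S)$ of radius $c\eta/(1+\|S^{-1}\|)$, on which $\kappa\le C\kappa(\vartheta)$. Their $H$-probability is thus at least $\eta^Ce^{-C\kappa(\vartheta)}$.

Independently, with probability at least $(\eta/m)^{Cm}$, every $Y_i$ lies in $[a_i+\frac\eta{4m},a_i+\frac\eta{2m}]$. Then $\sum_iY_i\le1+\eta/2$, so $p_i\ge(1-\eta/2)a_i$. Multiplying the probabilities proves the claim. ∎

**Lemma 4.2.** *For each compact $\Theta_0\subset\Theta$ there are a compact $U\subset\Theta$ and integers $m=m_N\le CL^d$ such that, for every probability measure $Q$ on $\Theta_0$ and every $n>m$,*
$$
\Pi_n\big(f_G\ge(1-1/N)f_Q\ \text{ and }\ \theta_1,\dots,\theta_{n-m}\in U\big)\ge e^{-C(n+L^{d+1})}.
$$

*Proof.* We let $n-m$ components roam freely in $U$ and use the other $m$ to correct the density.

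Fix $s>0$ with $\Sigma\succeq4s^2I$ on $\Theta_0$, and put
$$
U=\{(\nu,\Sigma):|\nu|\le1,\ 2s^2I\preceq\Sigma\preceq3s^2I\}.
$$
Fix $\omega=(0,s_1^2I)$ with $s_1^2I\succeq2\Sigma$ on $\Theta_0$. Write $\theta^-=(\nu,\Sigma-s^2I)$, so that $\psi_\theta=\psi_{\theta^-}*\phi_s$. Comparing covariances and using compactness, we find $u_0\in(0,1/2)$ such that
$$
u_0\,\psi_{\vartheta^-}(z)\le\psi_{\theta^-}(z)\le Ce^{-c|z|^2}\psi_{\omega^-}(z)\qquad(\vartheta\in U,\ \theta\in\Theta_0,\ z\in\mathbb R^d).\tag{2}
$$

Let $\eta=1/(11N)$. For $\theta\in\Theta_0\cup U\cup\{\omega\}$ and any $x$, the function $z\mapsto\psi_{\theta^-}(z)\phi_s(x-z)/\psi_\theta(x)$ is a Gaussian density with covariance at least $s^2I/2$. By Poisson summation, its Riemann sum over $a\mathbb Z^d$ differs from 1 by at most $\sum_{l\in\mathbb Z^d\setminus\{0\}}e^{-\pi^2s^2|l|^2/a^2}$. Taking $a=cL^{-1/2}$ with $c$ small gives
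$$
\Big|\sum_{z\in a\mathbb Z^d}a^d\psi_{\theta^-}(z)\phi_s(\cdot-z)-\psi_\theta\Big|\le\eta\,\psi_\theta .\tag{3}
$$

Now fix $u\in[0,u_0]$ and a probability measure $R$ on $U$. By (2), the function
$$
\rho=\int\psi_{\theta^-}\,dQ-u\int\psi_{\theta^-}\,dR
$$
is nonnegative, and hence $uf_R\le f_Q$. By (3), the sum $\sum_za^d\rho(z)\phi_s(\cdot-z)$ is within $2\eta f_Q$ of $f_Q-uf_R$.

For $|z|>C\sqrt L$, (2) gives $\rho(z)\le\eta\psi_{\omega^-}(z)$. By (3), these terms contribute at most $2\eta\psi_\omega$. Therefore
$$
g=\sum_{z\in a\mathbb Z^d,\ |z|\le C\sqrt L}a^d\rho(z)\phi_s(\cdot-z)+2\eta\psi_\omega
$$
satisfies $g+uf_R\ge(1-2\eta)f_Q$ and $\int g\le1-u+4\eta$. Let $m\le CL^d$ be its number of terms, which does not depend on $Q$, $R$ or $u$. Each of its atoms has $\kappa\le CL$.

Apply Lemma 4.1 to $g/(1-u+4\eta)$. With probability at least $e^{-CL^{d+1}}$, a draw $G'\sim\Pi_m$ has $(1-u)f_{G'}\ge(1-9\eta)g$. In that case
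$$
uf_R+(1-u)f_{G'}\ge(1-11\eta)f_Q=(1-1/N)f_Q .
$$

Finally, use (1) to write $G\sim\Pi_n$ as $uR+(1-u)G'$, with $R\sim\Pi_{n-m}$ and $G'\sim\Pi_m$. The measure $R$ lives on $U$ with probability $H(U)^{n-m}$. Also $u\le u_0$ whenever $Y_1,\dots,Y_{n-m}\le1$ and $Y_n\ge n/u_0$, an event of probability at least $e^{-Cn}$. Independence of $u$, $R$ and $G'$ completes the proof. ∎

### 4.2 Comparing posterior masses

Fix a Borel set $B\subseteq\Theta_0$. For $j\ge1$, $\ell\ge0$ and Borel $W\subseteq(0,1]$, let $E(j,\ell,W)$ be the event that $G$ has $j$ atoms in $B$, has $\ell$ atoms outside $B$, and satisfies $G(B)\in W$.

**Lemma 4.3.** *Let $n>m$, $k=j+\ell$ and $k'=n+\ell$. Then $\Pi(E(j,\ell,W)\mid x)\le T\,\Pi(K=k'\mid x)$, where*
$$
T=C^{j+n+L^{d+1}}\,\frac{\pi(k)}{\pi(k')}\,\sup_{w\in W}\Big(\frac{kH(B)}j\Big)^j\Big(\frac{kw}j\Big)^{\gamma j}\Big(\frac n{kw}\Big)^{\gamma n}\tag{4}
$$
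*and $C$ depends only on $\Theta_0$, $H$ and $\gamma$.*

*Proof.* We may assume $H(B)>0$. Let $\Pi_j^B$ be $\Pi_j$ with $H$ conditioned on $B$. Choosing which atoms lie in $B$ and using (1), we get
$$
D\,\Pi(E(j,\ell,W)\mid x)\le\pi(k)\binom kjH(B)^j\int_W\!\iint\Lambda\big(wQ+(1-w)R\big)\,\Pi_j^B(dQ)\,\Pi_\ell(dR)\,\beta_{j,\ell}(dw).
$$
If $f_{G'}\ge(1-1/N)f_Q$, then replacing $Q$ by $G'$ multiplies the likelihood by at least $(1-1/N)^N\ge1/4$. Lemma 4.2 therefore gives
$$
\Lambda\big(wQ+(1-w)R\big)\le C^{n+L^{d+1}}\int\Lambda\big(wG'+(1-w)R\big)\,\Pi_n(dG').\tag{5}
$$
The integral on the right does not involve $Q$. By (1), integrating it against $\pi(k')\Pi_\ell(dR)\beta_{n,\ell}(dw)$ gives $D\,\Pi(K=k'\mid x)$.

It remains to bound
$$
\frac{d\beta_{j,\ell}}{d\beta_{n,\ell}}(w)=w^{\gamma(j-n)}\,\frac{\Gamma(\gamma k)}{\Gamma(\gamma k')}\,\frac{\Gamma(\gamma n)}{\Gamma(\gamma j)}.
$$
This formula also holds for $\ell=0$ and $w=1$. The function $\log\Gamma$ is convex, and its derivative at $\gamma k$ is $\log k+O(1)$. Hence $\Gamma(\gamma k)/\Gamma(\gamma k')\le C^{j+n}k^{\gamma(j-n)}$. Stirling's formula gives $\Gamma(\gamma n)/\Gamma(\gamma j)\le C^{j+n}n^{\gamma n}j^{-\gamma j}$. Together with $\binom kj\le(ek/j)^j$, these bounds yield (4). ∎

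*Proof of Theorem 2.3.* Let $E$ be the event in the theorem. Put $v=KG(B)$ and $n=\lfloor v/A_0\rfloor$, for a constant $A_0\ge1$ to be chosen. On $E$ we have $v>At$ and $KH(B)<v/A$. If $A/A_0$ is large enough, it follows that $n>m$, $n\ge t$ and $A_0n\le v\le2A_0n$.

Partition $E$ according to $(j,\ell,n)$. Each piece has the form $E(j,\ell,W)$. Since $\pi(k)/\pi(k')\le C^{j+n}$ and $L^{d+1}\le n$, its factor (4) satisfies
$$
T\le\Big[\frac{C_1}A\Big(\frac{2A_0n}j\Big)^{1+\gamma}\Big]^j\,\big[C_1A_0^{-\gamma}\big]^n,
$$
where $C_1$ does not depend on $A$ or $A_0$.

Choose $A_0$ so that $C_1A_0^{-\gamma}\le e^{-3}$, and then choose $A\ge C_1(2A_0(1+\gamma))^{1+\gamma}$. With $\lambda=n/(1+\gamma)$, we obtain $T\le(\lambda^j/j!)^{1+\gamma}e^{-3n}$.

For fixed $j$ and $n$, we have $\sum_\ell\Pi(K=n+\ell\mid x)\le1$. Also $\sum_j(\lambda^j/j!)^{1+\gamma}\le e^{(1+\gamma)\lambda}=e^n$. Thus $\Pi(E\mid x)\le\sum_{n\ge t}e^{-2n}\le e^{-t}$. ∎

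### 4.3 From many components to small components

The next lemma is the Gaussian case of the "degenerate limits" argument of Cai et al. (2021).

**Lemma 4.4.** *Suppose densities $f_i$ converge weakly to a distribution with a density $f$, and $f_i\ge\delta\psi_{\theta_i}$ for some $\delta>0$. Then $(\theta_i)$ is relatively compact in $\Theta$.*

*Proof.* The sequence $(\psi_{\theta_i})$ is tight, so its means and covariances are bounded. Any limit point of the parameters defines a possibly degenerate Gaussian dominated by $f/\delta$. That Gaussian is absolutely continuous, so its covariance is nonsingular. ∎

*Proof of Theorem 2.1.* By Lemma A.2, almost surely the posterior concentrates on the event $\mathrm{Kol}(f_G,f_0)\le2N^{-c}$. On this event, Lemma A.3 provides $\sigma$ with $\|f_G*\phi_\sigma-f_0\|_1\le CN^{-c'}$. The density $f_G*\phi_\sigma$ is a Gaussian mixture with $K$ components, so $K\ge k_{f_0}(CN^{-c'})$. By Assumption 3.3, this lower bound divided by $L^{d+1}$ tends to infinity. Theorem 2.3 with $t=L^{d+1}$ now gives (c).

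By Lemma 4.4, there are $\eta>0$ and a compact $\Theta_0$ that contains every atom of weight above $\delta$ whenever $\mathrm{Kol}(f_G,f_0)\le\eta$. Otherwise we could find $f_{G_i}$ converging weakly to $f_0$ with such atoms leaving every compact set. Partition $\Theta_0$ into finitely many sets $B$ with $AH(B)\le\delta/2$. Applying (c) to each, with $\delta/2$ in place of $\delta$, gives (a).

For (b), suppose that $\max_jp_j\le\delta$. The components can then be packed into at most $1+1/\delta$ groups, each of weight at most $2\delta$. By Hoeffding's inequality, the event
$$
\{\max_jp_j\le\delta,\ \max_jN_j>3\delta N\}
$$
has prior probability at most $(1+1/\delta)e^{-2\delta^2N}$. By Lemma A.2, its posterior probability tends to zero almost surely. Combining this with (a), for all rational $\delta$, gives (b). ∎

## 5 Extension to Poisson priors

A Poisson prior penalizes each additional component more heavily than the last. The same argument applies with a power of $K$ in place of $K$.

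**Theorem 5.1.** *Replace Assumption 3.1(i) by $c/k\le\pi(k+1)/\pi(k)\le C/k$, and let $\zeta=\gamma/(1+\gamma)$. In the setting of Theorem 2.3,*
$$
\Pi\big(G(B)>A(H(B)+t/K^\zeta),\ K\le N\mid x\big)\le2e^{-t}.
$$
*The conclusions of Theorem 2.1 hold under Assumption 3.2 if $k_{f_0}(\eta)^\zeta/\log^{d+1}(1/\eta)\to\infty$. In particular, they hold in cases (a) and (b) of Proposition 2.2.*

*Proof.* For $n\le k$, the new assumption gives
$$
\pi(k)/\pi(k')\le C^{j+n}\,k'!/k!\le C^{j+n}k^{n-j}.
$$
Let $U$ be the set that Lemma 4.2 assigns to $\Theta_0$, and let $J$ be the number of atoms in $U$.

We first bound $J$. Apply Lemma 4.3 with $U$ in place of both $\Theta_0$ and $B$, with $W=(0,1]$, and with the smallest admissible $n$, which is at most $CL^d$. Suppose $k\le N$ and $j\ge A_1(k^\zeta+t)$, with $A_1$ large. Then $n\le j$ and $k^n\le C^j$, so
$$
T\le C^j(k^\zeta/j)^{(1+\gamma)j}\le e^{-2j}.
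$$
Summing over $\ell$ and $j$ gives $\Pi(J\ge A_1(K^\zeta+t),\,K\le N\mid x)\le e^{-t}$.

The event in the theorem forces $t\le K^\zeta$. On what remains of it, therefore, $J\le2A_1K^\zeta$. Repeat the proof of Theorem 2.3 with $v=K^\zeta G(B)$, so that $n\le k^\zeta$.

In Lemma 4.3, keep the restriction on the number of atoms of $R$ in $U$. In (5), keep the restriction $\theta_1,\dots,\theta_{n-m}\in U$. We may then replace $\Pi(K=k'\mid x)$ by
$$
\Pi\big(K=k',\ J\le Ck^\zeta,\ \theta_1,\dots,\theta_{n-m}\in U\mid x\big)\le(Ck^\zeta/k')^{n-m}\,\Pi(K=k'\mid x),
$$
where the inequality holds because the components are exchangeable under the posterior.

We have $(k/k')^{n-m}\le(1+j/k')^n\le e^j$ and $k^m\le N^m\le C^n$. So the new factor is at most $C^{j+n}k^{(\zeta-1)n}$. Since $\zeta(1+\gamma)=\gamma$, its product with (4) is at most
$$
C^{j+n}\sup_{w\in W}\Big(\frac{k^\zeta H(B)}j\Big)^j\Big(\frac{k^\zeta w}j\Big)^{\gamma j}\Big(\frac n{k^\zeta w}\Big)^{\gamma n}.
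$$
This is the earlier bound with $k^\zeta$ in place of $k$, and the same summation gives $e^{-t}$.

Finally, the prior probability of $K>N$ is at most $Ce^{-N}$, so Lemma A.2 removes this event. The argument of Section 4.3 then applies. Appendix C shows that $k_{f_0}(\eta)\ge c\eta^{-c}$ in cases (a) and (b). ∎

## 6 Related work

The closest work is that of Cai et al. (2021). They prove divergence of $K$ for general component families and priors, with no condition on the approximation rate. We specialize to the standard Gaussian FMM and show that the weights, parameters and partition fail as well.

Several results show that surplus components are harmless in well-specified models. Rousseau and Mengersen (2011) show that overfitted mixtures of fixed order either empty or duplicate components, depending on $\gamma$. In both cases the mixing measure remains consistent. Ascolani (2026) shows that the extra clusters of a Dirichlet process location mixture hold a vanishing fraction of the data. Guha, Ho and Nguyen (2021) recover the true components by merging and truncating, provided the mixing measure contracts to a finite one. They also obtain contraction rates for misspecified location mixtures, where the mixing measure is identifiable. Theorem 2.1(c) shows that, with unknown covariances, the posterior need not come close to the uncontaminated mixing measure.

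That a *non-Gaussian* group is split among several Gaussians is well recognized (Miller and Dunson, 2019; Dombowsky and Dunson, 2025). So is the preference of the FMM prior for balanced clusters (Miller and Harrison, 2018). Our results show that this preference carries the splitting over to groups that are modeled perfectly.

Le, Bariletto, Rinaldo and Ho (2026) study non-identifiability of infinite mixtures and deduce a worst-case lower bound for estimating mixing measures. Our results instead describe the posterior at a fixed $f_0$. Theorem 2.4 also contrasts with Hennig (2004), who finds gross outliers nearly harmless for maximum likelihood when the order is chosen by BIC.

On the technical side, discretizing Gaussian mixtures to bound prior mass goes back to Ghosal and van der Vaart (2001). Ma, Wu and Yang (2024) study the analog of $k_f(\eta)$ for location mixtures. The comparison in Lemma 4.3 is in the spirit of the split moves of Richardson and Green (1997). The last claim of Proposition 2.2 uses a one-dimensional probe in the sense of Hunt, Sauer and Yorke (1992).

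## 7 Discussion

In the standard Gaussian FMM, the components share one symmetric Dirichlet prior, so a misfit in one place changes the inference everywhere. Beyond order $\log^{d+1}N$ components, even a perfectly specified subpopulation no longer appears as a component.

Our results have limits. The constants are not explicit, so we do not say at which sample size shattering becomes visible. Theorem 2.4 shows that the threshold in Theorem 2.3 is sharp, but it does not show that Assumption 3.3 is necessary for i.i.d. data. We expect the univariate Laplace examples of Cai et al. (2021) to lie at the critical order $\log^2N$. We make no claim about them beyond the perturbation statement in Proposition 2.2.

We also keep $H$ and $\gamma$ fixed. The mechanism suggests examining priors whose Dirichlet parameter shrinks with $K$ (Frühwirth-Schnatter, Malsiner-Walli and Grün, 2021), although we prove no guarantee for them. Finally, the posterior still learns the distribution of the data (Lemma A.2), so our results do not rule out clusterings derived from that distribution.

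## Appendix A. Background on posterior contraction

We need contraction at some polynomial rate. The approach is standard (Ghosal and van der Vaart, 2017), but we give proofs because $f_0$ may have jumps and heavy tails. Throughout, $f_0$ satisfies Assumption 3.2, and the prior is as in Assumption 3.1 or Theorem 5.1. Let $R_N=D/\prod_{n\le N}f_0(X_n)$.

**Lemma A.1.** *There is $c_1\in(0,1)$ such that, almost surely, $R_N\ge\exp(-N^{1-c_1})$ for all large $N$.*

*Proof.* Let $n$ be the power of two with $n/2<N\le n$, and let $\sigma=n^{-c}$ for a small $c$. Divide $[-1/\sigma,1/\sigma]^d$ into $O(\sigma^{-3d})$ cubes of side at most $\sigma^2$. Move the $f_0$-mass of each cube to its center and convolve with $\phi_\sigma$. Call the result $g_1$, and put $g=(1-\sigma)g_1+\sigma\phi_{n^{1/b}}$.

Smoothing and truncation each cost $O(\sigma^b)$ in $L^1$, and moving the mass costs $O(\sigma)$. So $\|g-f_0\|_1\le C\sigma^b$. Since $\pi(k)\ge e^{-Ck^2}$, Lemma 4.1 gives
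$$
\Pi\big(f_G\ge(1-\sigma)g\big)\ge\exp(-C\sigma^{-C}\log n)\ge e^{-\sqrt n}
$$
when $c$ is small and $n$ is large.

The moment condition gives $\max_{i\le n}|X_i|\le n^{1/b}$ eventually, almost surely. Then $f_0/g\le n^C$ at all the observations. For $z\ge1$ we have $\log z\le(1-1/z)(1+\log z)$, and hence
$$
\sum_{i\le N}\log\frac{f_0}g(X_i)\le C\log n\sum_{i\le n}\Big(1-\frac g{f_0}(X_i)\Big)_+ .
$$
The last sum has mean at most $Cn\sigma^b$. By Markov's inequality and the Borel–Cantelli lemma along powers of two, it is eventually at most $n\sigma^{b/2}$. Therefore $-\log R_N\le\sqrt n+2n\sigma+Cn\sigma^{b/2}\log n$. ∎

Let $\mathbb P$ be the joint law of the parameters, labels and data under the model, and let $P_N$ be the empirical measure. Kiefer (1961) proved that i.i.d. samples from any distribution $P$ on $\mathbb R^d$ satisfy
$$
\Pr\big(\mathrm{Kol}(P_N,P)>\eta\big)\le Ce^{-N\eta^2},\tag{6}
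$$
with $C$ depending only on $d$.

**Lemma A.2.** *If $\mathbb P(E_N)\le C\exp(-N^{1-c_1/2})$, then $\Pi(E_N\mid X_{1:N})\to0$ almost surely under $f_0$. In particular, $\Pi(\mathrm{Kol}(f_G,f_0)>2N^{-c_1/4}\mid X_{1:N})\to0$ almost surely.*

*Proof.* Fubini's theorem gives $\mathbb E_{f_0}[R_N\Pi(E_N\mid X_{1:N})]\le\mathbb P(E_N)$. By Markov's inequality and Borel–Cantelli, eventually $R_N\Pi(E_N\mid X_{1:N})\le\exp(-2N^{1-c_1})$. Now apply Lemma A.1. For the second claim, take $E_N=\{\mathrm{Kol}(P_N,f_G)>N^{-c_1/4}\}$ and use (6) under both $f_G$ and $f_0$. ∎

**Lemma A.3.** *If a density $f$ has $\mathrm{Kol}(f,f_0)\le\sigma^{4d}\le1$, then $\|f*\phi_\sigma-f_0\|_1\le C\sigma^b$.*

*Proof.* The function $(f-f_0)*\phi_\sigma$ is the difference of the distribution functions convolved with $\partial_1\cdots\partial_d\phi_\sigma$. It is therefore bounded by $\sigma^{3d}$. It integrates to zero, so its $L^1$ norm is twice the integral of its negative part. That integral is at most $2^d\sigma^{2d}$ on $[-1/\sigma,1/\sigma]^d$. Outside this cube it is at most the mass of $f_0*\phi_\sigma$ there, which is $O(\sigma^b)$. Finally, $\|f_0*\phi_\sigma-f_0\|_1\le C\sigma^b$. ∎

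## Appendix B. Finite mixture models with outliers

Here we prove Theorem 2.4. Write $M=M_N$ and $\pi(k)\propto\varrho^k$ with $\varrho\in(0,1)$. Let $\alpha$ be the inverse-gamma shape parameter, and let $k_0$ be the number of atoms of $G_*$.

### B.1 Isolated outliers exist

The posterior probability of a partition is proportional to its prior probability, which is positive, times the product of the marginal likelihoods $\mu(S)$ of its blocks. By conjugacy, each coordinate contributes to $\mu(S)$ a factor proportional to $(1+q)^{-\alpha-|S|/2}$. Here $q$ is a positive definite quadratic form in the block's observations, centered at the prior mean. So for a fixed nonempty $S$ and $y=(r,\dots,r)$,
$$
\mu(S\cup\{y\})/\mu(\{y\})=O(r^{-d|S|})\qquad(r\to\infty).
$$
For any $\eta>0$, we can therefore choose $y_1,\dots,y_M$ successively so that $\mu(S\cup\{y_i\})\le\eta\,\mu(S)\mu(\{y_i\})$ for every nonempty set $S$ of earlier points.

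Consider a partition in which some outlier is not a singleton. Detaching the last such outlier multiplies the product of marginal likelihoods by at least $1/\eta$. There are finitely many partitions, so a small enough $\eta$, depending on $N$, makes the outliers isolated.

### B.2 An upper bound on prior mass

The next lemma is a converse to Lemma 4.2.

**Lemma B.1.** *For large $N$ and $2^{d+1}\le n\le L^{d+1}$,*
$$
\Pi_n\big(\mathrm{Kol}(f_G,f_*)\le2N^{-1/4}\big)\le\exp\big(Cn-cL\,n^{d/(d+1)}\big).
$$

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $P$ is a polynomial of degree at most $q$, and $E$ is a measurable subset of a convex body $\mathcal K\subset\mathbb R^d$, then
$$
\sup_{\mathcal K}|P|\le(4d|\mathcal K|/|E|)^q\sup_E|P|.
$$
The complex case follows from the real one by rotating $P$ and taking real parts.

*Proof.* Let $r=\lfloor n^{1/(d+1)}\rfloor\in[2,L]$ and $m=r^d\le n/2$. For $S\ge1$ and $a\in\{0,\dots,r\}^d$, put $\xi_a=(\sqrt{2a_i/S})_{i\le d}$. Let $v(\theta)$ and $v_*$ be the vectors of values of the characteristic functions of $\psi_\theta$ and $f_*$ at these frequencies. Then
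$$
v(\theta)_a=e^{\mathrm i\xi_a\cdot\nu}\prod_iz_i^{a_i},\qquad z_i=e^{-\Sigma_{ii}/S}.
$$

On the event in the lemma, apply Lemma A.3 with $\sigma^{4d}=2N^{-1/4}$. It shows that the characteristic functions of $f_G$ and $f_*$ differ at $\xi$ by at most $C\sigma^b+\sigma^2|\xi|^2$. Since $|\xi_a|^2\le2dL$, there is $\lambda>0$, not depending on $S$ or $n$, such that for large $N$,
$$
\Big\|\sum_jp_j\big(v(\theta_j)-v_*\big)\Big\|_2\le N^{-3\lambda}.\tag{7}
$$

*A random atom is rarely close to a given subspace.* Let $V$ be a complex subspace of dimension at most $m<(r+1)^d$, and take a unit vector orthogonal to it. For fixed $\nu$, the inner product of $v(\theta)$ with this vector is a polynomial $P(z)$ of degree at most $r$ in each variable, and $\mathrm{dist}(v(\theta),V)\ge|P(z)|$.

The coefficients of $P$ have $\ell^2$ norm one, so $\sup|P|\ge1$ on the unit torus. A univariate polynomial of degree $r$ is bounded on the unit circle by $C^r$ times its maximum on $[1/e,1]$, as its Chebyshev expansion shows. Applying this in each variable gives $\sup|P|\ge C^{-r}$ on $[1/e,1]^d$. By the Remez inequality, the subset of this cube where $|P|\le N^{-\lambda}$ has volume at most $CN^{-\lambda/(dr)}$.

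For the normal–inverse-gamma prior, $\int\sup_\Sigma h(\nu,\Sigma)\,d\nu<\infty$ and $H(\max_i\Sigma_{ii}>S)\le CS^{-\alpha}$. The change of variables from $z$ to $\Sigma$ has Jacobian at most $(eS)^d$ on the cube. Taking $S=N^{\lambda/(2d^2r)}$, we get
$$
H\big(\mathrm{dist}(v(\theta),V)\le N^{-\lambda}\big)\le CS^{-\alpha}+CS^dN^{-\lambda/(dr)}\le CN^{-c/r}.\tag{8}
$$

*Selecting atoms.* Scan $\theta_1,\dots,\theta_n$ in order. Select $\theta_j$ if $v(\theta_j)$ is farther than $N^{-\lambda}$ from the span of $v_*$ and the previously selected vectors. Stop after $m$ selections. If fewer than $m$ atoms are selected, then at least $n/2$ are rejected. By (8) and a union bound over the rejected set, this has probability at most $C^nN^{-cn/(2r)}$.

*The weights.* Now condition on atoms for which $m$ are selected. The sum $\sum_jY_j$ is independent of $p$, and it is at most $2\gamma n$ with probability at least $1/2$. So the probability of (7) is at most twice that of
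$$
\Big\|\sum_jY_j\big(v(\theta_j)-v_*\big)\Big\|_2\le2\gamma nN^{-3\lambda}.
$$
Fix the unselected $Y_j$, and apply Gram–Schmidt to the selected vectors $v(\theta_j)-v_*$. Each residual has length above $N^{-\lambda}$. Taken in reverse order, each selected $Y_j$ is thus confined to an interval of length $4\gamma nN^{-2\lambda}$ determined by the later ones.

A $\mathrm{Gamma}(\gamma,1)$ variable lies in an interval of length $u\le1$ with probability at most $Cu^{\min(\gamma,1)}$. So the conditional probability of (7) is at most $2N^{-cm}$. Both $n/r$ and $m$ are at least $2^{-d}n^{d/(d+1)}$, and the lemma follows. ∎

### B.3 Proof of Theorem 2.4

If every outlier forms its own cluster, then $K\ge M$. For (b), let $\Theta_0$ be a compact neighborhood of the atoms of $G_*$, and choose a smaller neighborhood $B$ with $AH(B)\le\delta/2$. Then apply Theorem 2.3 to the $N+M$ points, with $t=\log^{d+1}(2N)$.

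For (a), we may condition on every outlier forming its own cluster. Let $u$ be the total weight of the outliers' components. Let $G'$ be the normalized mixing measure of the other $n=K-M$ components. We sum over the outliers' labels and integrate the Dirichlet density. Given $n$, the posterior law of $u$ is $\mathrm{Beta}((\gamma+1)M,\gamma n+N)$, so $u\to0$. The posterior of $(n,G')$ is proportional to $\tau(n)\prod_{i\le N}f_{G'}(X_i)\,\Pi_n(dG')$, where
$$
\tau(n)=\varrho^n\,\frac{(M+n)!}{n!}\,\frac{\Gamma(\gamma(M+n))}{\Gamma(\gamma n)}\,\frac{\Gamma(\gamma n+N)}{\Gamma(\gamma(M+n)+M+N)}.
$$

The function $\Gamma(x+\gamma)/\Gamma(x)$ is increasing and asymptotic to $x^\gamma$. Hence
$$
c\le\tau(n+1)/\tau(n)\le C(1+M/n)^{1+\gamma}.
$$
Moreover, this ratio is at most $\varrho_1:=(1+\varrho)/2$ once $n\ge C(M+1)$. Multiplying the ratios, and using $\prod_{i\le n}(1+M/i)\le[e(1+M/n)]^n$, gives
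$$
\tau(n)/\tau(k_0)\le\min\big\{[C(1+M/n)]^{(1+\gamma)n},\ C^{M+1}\varrho_1^n\big\}.\tag{9}
$$

Lemma 4.1 with $\eta=1/N$ shows that the normalizing constant is at least $\tau(k_0)N^{-C}\prod_if_*(X_i)$. By Fubini's theorem, the expected posterior probability of an event $E$ is then at most
$$
N^C\sum_n\frac{\tau(n)}{\tau(k_0)}\,\mathbb P_n(E),\tag{10}
$$
where $\mathbb P_n$ is the joint law of $G'\sim\Pi_n$ and a sample from $f_{G'}$. Take $c_0\le1$. We apply (10) to three events.

1. The event $\mathrm{Kol}(f_{G'},P_N)>N^{-1/4}$ contributes at most $N^CC^{M+1}e^{-\sqrt N}\to0$, by (6) and (9).

2. Consider the event that $n_0\le n\le c_2L^{d+1}$ and $\mathrm{Kol}(f_{G'},f_*)\le2N^{-1/4}$. Put $x=Ln^{-1/(d+1)}\ge c_2^{-1/(d+1)}$, so that $M/n\le x^{d+1}$. By (9) and Lemma B.1, the $n$th term of the sum is at most $\exp\{n(C+C\log x-cx)\}$. For small $c_2$, this is at most $N^{-cn^{d/(d+1)}/2}$. So (10) tends to zero if $n_0$ is a large constant.

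3. The event $n>c_2L^{d+1}$ contributes at most $N^CC^{M+1}\varrho_1^{c_2L^{d+1}}$. This tends to zero if $c_0$ is small relative to $c_2$.

By (6) under $f_*$, the posterior therefore concentrates on $\{n<n_0,\ \mathrm{Kol}(f_{G'},f_*)\le2N^{-1/4}\}$.

Any sequence of such measures $G'$ converges weakly to $G_*$. Indeed, pass to a subsequence along which $n$ is constant and the weights converge. By Lemma 4.4, the atoms with positive limiting weight converge along a further subsequence. The limit is a finite mixing measure with density $f_*$. It equals $G_*$ because finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968). Since $u\to0$, this proves (a). ∎

## Appendix C. Proof of Proposition 2.2

The densities in (a)–(c) are bounded, have bounded variation, and have a moment of positive order. So they satisfy Assumption 3.2, which is also preserved by mixing two densities. It remains to bound $k_{f_0}$ from below.

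**Curved edges.** Allowing full covariances can only lower $k_{f_0}$. After an affine map, we may therefore take $\mathcal D$ to be the unit ball. For small $r>0$, put
$$
\Delta f(x)=f(x)-2f(x+re_1)+f(x+2re_1).
$$
Let $E$ consist of the points $x\in\mathcal D$ in a small fixed neighborhood of $e_1$ with $x+re_1\notin\mathcal D$. Then $|E|\ge cr$, and $E$ lies in the shell $1-r\le|x|\le1$. The jump of $f_0$ gives $|\Delta f_0|\ge c$ on $E$.

Let $f$ be a mixture of at most $r^{-1/10}$ Gaussians. A component whose covariance is at least $r^{2/3}I$ has $\|\Delta\psi\|_1\le r^2\|\partial_1^2\psi\|_1\le Cr^{4/3}$. Any other component has mass at most $2e^{-r^{-1/6}/2}$ outside some slab of half-width $r^{1/4}$.

Remove these slabs from $E$ after doubling their widths. For $d\ge2$, a slab of width $w$ meets a sphere of radius in $[1/2,1]$ in surface measure $O(\sqrt w)$. The removed volume is thus $O(r^{-1/10}\,r^{1+1/8})=o(r)$.

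On the remaining set, $\int|\Delta f|=o(r)$ while $\int|\Delta f_0|\ge cr$. Since $\|\Delta(f-f_0)\|_1\le4\|f-f_0\|_1$, we get $\|f-f_0\|_1\ge cr$. Hence $k_{f_0}(\eta)\ge c\eta^{-1/10}$, which proves (a).

**Oscillations.** A nonzero linear combination of $k$ univariate Gaussian densities with distinct variances has at most $2(k-1)$ zeros (Kalai, Moitra and Valiant, 2010).

Let $q_1$ be the first marginal of $q$. Define $\mathrm{osc}(\eta)$ as the largest number of disjoint bounded intervals $I_1<I_2<\cdots$ such that $(-1)^i\int_{I_i}(q_1-\lambda)>\eta$ for a common level $\lambda>0$. We claim that
$$
\text{if a linear combination of $k$ Gaussians is within $\eta$ of $q$ in $L^1$, then }\ 2k\ge\mathrm{osc}(\eta)-1.\tag{11}
$$
Indeed, the first marginal of the combination, minus $\lambda$, takes strictly alternating signs at $\mathrm{osc}(\eta)$ points. These signs persist if we replace $\lambda$ by a multiple of a very wide Gaussian and perturb the variances to be distinct. The zero bound for $k+1$ Gaussians then gives (11).

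If $f_*$ has $k_0$ components and $f_0=(1-\epsilon)f_*+\epsilon q$, then (11) yields
$$
2\big(k_{f_0}(\eta)+k_0\big)\ge\mathrm{osc}(\eta/\epsilon)-1.
$$

In case (b), $x^aq_1(x)-c\sum_{j\in\mathbb Z}e^{-(x-js)^2/2}\to0$ as $x\to\infty$, for some $c>0$. The sum is periodic and nonconstant. So for small $c'$ and large $R$, the range $[R,(1+c')R]$ contains order $R$ alternating intervals with integrals of order $R^{-a}$. Thus $\mathrm{osc}(\eta)\ge c\eta^{-1/a}$, which proves (b).

For (c), take
$$
q_1(x)\propto e^{-1/x-1/(1-x)}\sin^2\big(x^{-(d+2)}\big)\,\mathbf 1\{0<x<1\}.
$$
Multiply by a smooth compactly supported density in the other coordinates, then translate and rescale into the prescribed ball. These operations do not change $\mathrm{osc}$.

On $[1/l,2/l]$, the function $q_1$ has order $l^{d+2}$ zeros. They alternate with points where $q_1\ge ce^{-l}$, at spacings of at least $cl^{-(d+3)}$. Take $\lambda=e^{-2l}$ and intervals of length $e^{-3l}$ about all these points. Since $q_1$ is Lipschitz, we get $\mathrm{osc}(e^{-5l}/4)\ge cl^{d+2}$ for large $l$. Hence $\mathrm{osc}(\eta)\ge c\log^{d+2}(1/\eta)$ for small $\eta$, which proves (c).

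**The exceptional set.** Let $f_\epsilon=(1-\epsilon)f+\epsilon q$. If $f_\epsilon$ violates Assumption 3.3, then for some integer $J$, the value $\epsilon$ lies in infinitely many of the sets
$$
T_i=\{\epsilon:k_{f_\epsilon}(e^{-i})\le Ji^{d+1}\}.
$$
Suppose $\epsilon,\epsilon'\in T_i$ and $|\epsilon-\epsilon'|\ge2e^{-i/2}$. The identity
$$
(\epsilon-\epsilon')q=(1-\epsilon')f_\epsilon-(1-\epsilon)f_{\epsilon'}
$$
puts $q$ within $e^{-i/2}$ of a combination of at most $2Ji^{d+1}$ Gaussians. For large $i$, this contradicts (11). So $T_i$ has diameter at most $2e^{-i/2}$, and $\limsup_iT_i$ has Hausdorff dimension zero. A countable union over $J$ completes the proof. ∎
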